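# The cost of aggregation in an interactive branching network with long threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Poisson–Bernoulli messaging network of Hasanli, Mandjes and Wang, in which only the numbers of messages sent and received by each of $d$ individuals are recorded. Every pair opens threads at a rate of order $\lambda$, and threads last of the order of $1/\delta$ slots, where $\lambda\le\min\{\delta,1/d\}$. We locate the threshold at which aggregation becomes costly in terms of
$$\chi=\lambda d^2(\lambda d+\delta)^2/\delta .$$

Suppose that $\lambda/\delta\to0$ and that the record is long enough. If $\chi\to0$, the latent counts can be reconstructed with vanishing relative error, and explicit fourth-moment estimators attain the complete-data asymptotic variances. If $\chi\to\infty$, the totals explain a vanishing fraction of the variance of a latent count and retain a vanishing fraction of the Fisher information.

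Suppose instead that $\lambda^2d^2\le\delta$, that the parameters may vary by a fixed factor of at least $40$, and that $N\ge100\,\delta^{-1}\log d$ slots are observed. Then the minimax relative squared error has order $\min\{1,(1+\chi)/(\lambda N)\}$. This can be smaller than the asymptotic variance of the original covariance estimator by a power of $d$.

## 1. Introduction

Traffic logs often show how many messages a user sent and received, but not who was at the other end. Hasanli, Mandjes and Wang [9] proved that, in a branching model of messages and replies, such totals identify all pairwise parameters, provided these are positive. They also constructed an asymptotically normal estimator from lag-1 and lag-2 covariances. Their network has a fixed size, and they name efficiency and growing networks as open directions.

We ask how far the accuracy of that estimator can be improved. The benchmark is an observer who sees every thread. There is a threshold below which the totals are asymptotically as good as the complete data, and above which they keep a negligible part of the information.

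*Model & objectives —* We use the Poisson–Bernoulli specification of [9], with immigration rates $\lambda_{ij}$ of order $\lambda$ and non-reply probabilities $1-m_{ij}$ of order $\delta$. The two scales are known, may depend on $d$, and satisfy $\lambda\le\min\{\delta,1/d\}$.

A thread causes four jumps in the totals: the counts of both participants rise when it starts and fall when it ends. Unrelated threads can produce the same four jumps by accident. The index $\chi$ measures the ratio of accidental to genuine patterns. We prove the following.

- If $\lambda/\delta\to0$ and $\chi\to0$, the latent counts can be reconstructed. For long enough records, the parameters can be estimated with the complete-data asymptotic variances (Theorem 2).
- If $\lambda/\delta\to0$ and $\chi\to\infty$, no reconstruction asymptotically beats the stationary mean, even when all parameters are known. For $N\ge1/\delta$, the fraction of Fisher information that survives aggregation tends to zero (Theorem 3).
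- If $\lambda^2d^2\le\delta$, the parameter class is wide enough and $\delta N\ge100\log d$, the minimax relative squared error has order (Theorems 1 and 4)
$$\min\Big\{1,\frac{1+\chi}{\lambda N}\Big\}\asymp\min\Big\{1,\ \frac1N\Big(\frac1\lambda+\delta d^2+\frac{\lambda^2d^4}{\delta}\Big)\Big\}.$$

In the homogeneous network, the relative asymptotic variance of the estimator of [9] is at least of order $d^2/(\delta N)$; see Remark 1.

*Literature & contribution —* The closest work is [9]. Related moment estimators, also in fixed dimension, are studied in [2] for branching processes and in [8] for infinite-server networks. Estimating Poisson flows from sums is the network tomography problem of Vardi [13]. Higher cumulants are applied to it in [11], and to aggregated tables in [3]. Linking users through timing is a standard idea in traffic analysis [5]. Our use of roots of unity to isolate a cumulant is due to Good [7].

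Reconstruction resembles planted matching in graphs [6] and hypergraphs [1, 14]. In particular, Villani and Yang [14] prove that no positive fraction of a planted hypergraph matching can be recovered when the degree diverges. In those models the false edges are sampled independently. Here every false pattern is assembled from pieces of true threads, so those results do not apply directly.

Our main contribution is the lower bound. An entropy inequality shows that, with constant probability, the surrounding traffic can imitate a given thread. We amplify this by exposing the traffic in independent rounds, as in the sprinkling arguments of random graph theory. The resulting variance inequality, Lemma 3, yields both the threshold and the minimax rate without logarithmic losses.

*Organization —* Section 2 describes the model in terms of threads, and Section 3 contains the moment computations. Section 4 constructs the estimators and Section 5 proves the lower bounds. The entropy argument is in the appendix.

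## 2. Model and notations

Let $d\ge3$, and let $X_{ij,n}$ count the messages from $i$ to $j\ne i$ in slot $n\in\mathbb Z$. In each slot, $i$ opens a Poisson$(\lambda_{ij})$ number of threads with $j$. Each message from $i$ to $j$ is answered in the next slot with probability $m_{ij}$. All these choices are independent, and the process is stationary. Then $X_{ij,n}$ is Poisson with mean $\mu_{ij}=(\lambda_{ij}+\lambda_{ji}m_{ji})/(1-m_{ij}m_{ji})$. The data are
$$Y_{i,n}=\sum_{j\ne i}X_{ij,n},\qquad Z_{i,n}=\sum_{j\ne i}X_{ji,n}.$$
Parameter estimators use the slots $1,\dots,N$. We write $\mathcal O$ for the $\sigma$-field generated by the totals in all slots $n\in\mathbb Z$.

Fix $\beta\ge1$. **Throughout, we assume**
$$\lambda\le\delta\le\frac1{2\beta},\qquad\lambda d\le1,\tag{1}$$
and that the parameter $\theta$ lies in
$$\Theta=\{\lambda\le\lambda_{ij}\le\beta\lambda,\ \ \delta\le1-m_{ij}\le\beta\delta\ \text{ for all }i\ne j\}.$$
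Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$. Limits are taken along arbitrary sequences $(d,\lambda,\delta,\theta,N)$ with $\beta$ fixed. By symmetry we study the pair $\{1,2\}$, with loss
$$\|\hat\theta-\theta\|^2=\sum_{(i,j)\in\{(1,2),(2,1)\}}\Big\{\frac{(\hat\lambda_{ij}-\lambda_{ij})^2}{\lambda^2}+\frac{(\hat m_{ij}-m_{ij})^2}{\delta^2}\Big\}.$$

We use the abbreviations
$$\mu=\frac\lambda\delta,\quad\nu=\lambda\delta,\quad\eta=\lambda d,\quad\omega=\eta(\eta+\delta),\quad\chi=\frac{\omega^2}{\nu},\quad\ell=\Big\lfloor\frac1\delta\Big\rfloor,$$
and the two error parameters
$$\gamma=\eta+\mu+\chi,\qquad\tau=\mu+1/\chi .$$
Note that $\mu_{ij}\asymp\mu$ and $\lambda^2=\mu\nu$. Also $\gamma\le2+\chi$. Since $\eta^4\le\chi$, we have $\gamma\to0$ whenever $\mu,\chi\to0$.

**Threads.** Put $p=m_{ij}m_{ji}$. The mean number of threads per slot that $i$ opens with $j$ and that have exactly $L$ messages is $\nu_{ij}(L)$, where for $k\ge0$
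$$\nu_{ij}(2k+1)=\lambda_{ij}p^k(1-m_{ij}),\qquad\nu_{ij}(2k+2)=\lambda_{ij}p^km_{ij}(1-m_{ji}).\tag{2}$$

A thread has *type* $v=(i,j,s,t)$ if it occupies the slots $s,\dots,t-1$, with messages going from $i$ to $j$ in even slots and from $j$ to $i$ in odd slots. Its length is $L_v=t-s$. The numbers $T_v$ of threads of the various types are independent Poisson variables. The mean $\nu_v$ of $T_v$ is $\nu_{ij}(L_v)$ for even $s$ and $\nu_{ji}(L_v)$ for odd $s$, so
$$\nu_v\le C\nu e^{-\delta L_v}.\tag{3}$$

We say that such a thread lies in *row* $i$ and *column* $j$, and we call rows and columns *lines*. The thread carries four *marks*: in each of its two lines, a start mark at $s$ and an end mark at $t$.

The number of active threads in row $i$ is $Y_{i,n}$ for even $n$ and $Z_{i,n}$ for odd $n$. For column $i$ it is the other way round. The increments of these counts are therefore observable. For even $n$ they are
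$$a_{i,n}=Y_{i,n}-Z_{i,n-1},\qquad b_{i,n}=Z_{i,n}-Y_{i,n-1},$$
and for odd $n$ the right-hand sides are interchanged. Each increment is a number of start marks minus a number of end marks. In particular, *a finite family of threads affects the totals only through its marks.*

**Example 1.** Let $\lambda=\delta d^{\alpha-1}$ with $0\le\alpha<1$, so that an individual takes part in about $d^\alpha$ threads at a time. Then $\chi\asymp d^{1+3\alpha}\delta^2$. The threshold $\chi\asymp1$ corresponds to threads of length about $d^{(1+3\alpha)/2}$. $\Diamond$

## 3. Moments in stationarity

### 3.1. Coincidences of marks

Let $F$ be a set of marks, each lying in row 1 or column 2. Its *weight* is the mean number of threads that carry all of $F$. The weight vanishes unless the start marks share one slot $s$, the end marks share one slot $t$, and $s<t$ if both kinds occur. In that case, summing (3) bounds the weight by $C$ times the corresponding entry of
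$$\begin{array}{c|cc}&\text{one slot}&\text{two slots }s<t\\\hline\text{one line}&\eta&\eta\,\delta e^{-\delta(t-s)}\\\text{both lines}&\lambda&\lambda\,\delta e^{-\delta(t-s)}\end{array}\tag{4}$$
Let $\mathcal V$ be the set of types $(1,2,s,t)$.

**Lemma 1.**

(a) *A joint cumulant of variables $a_{1,n}$ and $b_{2,n}$, with repetitions allowed, vanishes if three or more slots are involved. Otherwise its absolute value is at most $C$ times the entry of* (4) *given by the lines and slots involved.*

(b) *The probability that all marks of $F$ are present is at most the sum, over the partitions of $F$, of the product of the weights of the blocks. If we also require that no single thread carries all of $F$, the one-block partition may be omitted.*

(c) *For any partition of the marks of $v\in\mathcal V$ into at least two blocks, the product of the entries of* (4) *is at most $C\gamma\nu$.*

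*Proof.* (a) A joint cumulant of linear forms in the $T_v$ is the sum over $v$ of $\nu_v$ times the product of the coefficients of $T_v$. Here a coefficient is $\pm1$ if $v$ has a mark in the given line and slot, and zero otherwise.

(b) Choose a carrying thread for each mark, and group the marks by thread. By the multivariate Mecke formula [10, Ch. 4], the expected number of ways to assign distinct threads to given blocks is the product of their weights.

(c) Blocks of one, two and three marks have entries at most $\eta$, $\lambda+\omega$ and $\nu$, respectively. As $\eta^2\le\omega$, the product is at most $\nu\eta+(\lambda+\omega)^2\le2\gamma\nu$. ∎

### 3.2. Fourth-order moments

Take four independent copies of the family $(a_{1,n},b_{2,n},T_v)$, indexed by $k=0,\dots,3$. With $\mathrm i$ the imaginary unit and $v=(1,2,s,t)$, define
$$\mathsf a_n=\sum_k\mathrm i^ka^{(k)}_{1,n},\qquad\mathsf b_n=\sum_k\mathrm i^kb^{(k)}_{2,n},\qquad\Xi_v=\mathsf a_s\mathsf b_s\mathsf a_t\mathsf b_t,\qquad T_v^+=\sum_kT_v^{(k)}.$$
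The next lemma shows that the observable $\Xi_v$ can stand in for the latent count $T_v^+$.

**Lemma 2.** *We have $\mathbb E\,\Xi_v=4\nu_v$. Moreover, for finitely supported real $(\psi_v)_{v\in\mathcal V}$,*
$$\mathbb E\Big|\sum_v\psi_v(\Xi_v-T_v^+)\Big|^2\le C\gamma\nu\sum_v\psi_v^2 .$$

*Proof.* Consider a joint cumulant of $q$ variables $\mathsf a_n,\mathsf b_n$, of $q'$ conjugates of such variables, and of any number of variables $T_v^+$. It equals the single-copy cumulant times $\sum_k\mathrm i^{k(q-q')}$. This factor is $4$ if $q\equiv q'\pmod4$, and $0$ otherwise.

Expanding moments as sums over partitions of products of cumulants gives
$$\mathbb E\,\Xi_v=4\nu_v,\qquad\operatorname{Cov}(\Xi_v,T^+_{v'})=\operatorname{Cov}(T^+_v,T^+_{v'})=4\nu_v\mathbf 1_{\{v=v'\}}.$$
Likewise, $\mathbb E[\Xi_v\overline{\Xi_{v'}}]-16\nu_v\nu_{v'}$ is the sum over the *balanced* partitions of the eight factors, meaning those with $q=q'$ in every block. The one-block partition contributes $4\nu_v\mathbf 1_{\{v=v'\}}$. Hence the covariance of $\Xi_v-T_v^+$ and $\Xi_{v'}-T_{v'}^+$ is the sum over balanced partitions with at least two blocks.

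Fix $v$ and such a partition, and sum over $v'=(1,2,s',t')$. By Lemma 1(a), the cumulant of each block is bounded by $C$ times the entry of (4) for its unconjugated part. By Lemma 1(c), the product of these bounds is at most $C\gamma\nu$.

Suppose that $s'\notin\{s,t\}$. The block containing $\overline{\mathsf a_{s'}}$ then has zero cumulant unless its unconjugated part lies in a single slot. In that case its bound improves by the factor $\delta(e^{-\delta|s'-s|}+e^{-\delta|s'-t|})$, whose sum over $s'$ is bounded. The same holds for $t'$. If both $s'$ and $t'$ lie outside $\{s,t\}$, the two factors come from different blocks, because a block with three slots has zero cumulant.

The covariance matrix of the centered variables $\Xi_v-T_v^+$ thus has absolute row sums at most $C\gamma\nu$. This also bounds its operator norm. ∎

## 4. Estimation and asymptotic normality

### 4.1. The estimator and its risk

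Assume $\delta N\ge100\log d$. We first extract four copies from a single record.

The map $(i,j,s,t)\mapsto(j,i,s+1,t+1)$ preserves the means $\nu_v$, so $(b_{1,n+1},a_{2,n+1})$ is a copy of $(a_{1,n},b_{2,n})$. The two copies involve disjoint sets of types and are therefore independent. This parity splitting is used for a single pair in the appendix of [9]. Put
$$G=\lceil\delta^{-1}\log(d\delta N)\rceil,\qquad M=\lfloor N/4\rfloor-G-2 .$$
Our assumption gives $G\ge4\ell$ and $M\ge N/8$. We use only types with $2\le s\le2M+1$ and $L_v\le G$. For these, the two copies need the slots $1,\dots,2M+G+2$. Shifting time by $2M+2G+2$ gives two more copies within the record.

By (3), the mean number of threads that involve individual 1 or 2 and meet both time windows is at most
$$Cd\mu e^{-\delta G}\le C\mu/(\delta N)\le C/(\lambda N).$$
Resample these threads independently in the second window. This makes the four copies exactly independent, and it changes them with probability at most $C/(\lambda N)$. In the proofs below we work with these independent copies.

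For $L\le G$ define
$$\hat\nu_{12}(L)=\frac1{4M}\sum_{\substack{2\le s\le2M+1\\ s\text{ even}}}\operatorname{Re}\,\Xi_{(1,2,s,s+L)},$$
and define $\hat\nu_{21}(L)$ in the same way from the odd $s$. Let $\tilde\nu_{ij}(L)$ be the corresponding averages of $T^+_v$. The variables $4M\tilde\nu_{ij}(L)$ are independent and Poisson with means $4M\nu_{ij}(L)$. We extend them to $L>G$ with the same property. Lemma 2 gives
$$\mathbb E\Big(\sum_{L\le G}\psi(L)\big(\hat\nu_{ij}(L)-\tilde\nu_{ij}(L)\big)\Big)^2\le\frac{C\gamma\nu}N\sum_{L\le G}\psi(L)^2.\tag{5}$$

Let $S_1,S_2,S_3$ be the sums of $\hat\nu_{12}(L)$ over $L\le2\ell$, over $2\ell<L\le4\ell$, and over odd $L\le2\ell$, respectively. By (2), with $p=m_{12}m_{21}$,
$$\mathbb ES_1=\lambda_{12}(1-p^\ell),\qquad\mathbb ES_2=p^\ell\,\mathbb ES_1,\qquad\mathbb ES_3=\frac{1-m_{12}}{1-p}\,\mathbb ES_1 .$$
We therefore set
$$\hat\lambda_{12}=\frac{S_1^2}{S_1-S_2},\qquad1-\hat m_{12}=\frac{S_3}{S_1}\Big(1-\big(S_2/S_1\big)^{1/\ell}\Big),\tag{6}$$
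and similarly for $(2,1)$. Each estimate is projected onto its range in $\Theta$. If a formula is undefined, we take any value in that range.

**Theorem 1** (Upper bound). *If $\delta N\ge100\log d$, then*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2\le C\min\Big\{1,\frac{1+\chi}{\lambda N}\Big\}.$$

*Proof.* By (5), $\operatorname{Var}S_k\le C(\lambda+\gamma\nu\ell)/N\le C\lambda(1+\chi)/N$.

We have $e^{-4\beta}\le p^\ell\le e^{-1}$. The derivative of $x\mapsto\ell(1-x^{1/\ell})$ is bounded on $[c,1]$, uniformly in $\ell$. So the map (6) from $S/\lambda$ to $(\hat\lambda_{12}/\lambda,(1-\hat m_{12})/\delta)$ is $C$-Lipschitz within distance $c$ of $\mathbb ES/\lambda$. As the loss is bounded, the $(1,2)$ part of it is at most $C|S-\mathbb ES|^2/\lambda^2$ everywhere.

The same holds for $(2,1)$, and the resampling adds at most $C/(\lambda N)$ to the risk. ∎

**Remark 1.** Take $\lambda_{ij}=\lambda$ and $m_{ij}=m=1-\delta$. The estimator of $m_{21}$ in [9] is the ratio of the empirical versions of $\operatorname{Cov}(Y_{1,n},Z_{2,n+2})$ and $\operatorname{Cov}(Y_{1,n},Y_{2,n+1})$. Its linearization as $N\to\infty$ is the average of
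$$(\mu m)^{-1}\,(Y_{1,n}-\mathbb EY_{1,n})\,\big(Z_{2,n+2}-mY_{2,n+1}-(d-1)\lambda\big).$$
The last factor is a martingale difference with conditional variance at least $(d-1)\lambda$, and $\operatorname{Var}Y_{1,n}=(d-1)\mu$. The asymptotic variance is therefore at least $(d-1)^2\delta/N$. On the scale of our loss this is $(d-1)^2/(\delta N)$.

For $\lambda=d^{-3/2}$ and $\delta=d^{-1/2}$, that is of order $d^{5/2}/N$. Here $\chi=4$, and Theorem 1 gives $d^{3/2}/N$. $\Diamond$

### 4.2. Reconstruction and efficiency

When $\chi$ is small, a second step attains the optimal constants. Let $w=\min\{\gamma^{-1/4},\delta G\}$. Put $\nu^*_{ij}(L)=\hat\nu_{ij}(L)$ for $L\le w/\delta$. For larger $L$, let $\nu^*_{ij}(L)$ be (2) evaluated at $\hat\theta$. Define
$$\lambda^*_{12}=\sum_L\nu^*_{12}(L),\qquad m^*_{12}=1-U^*/V^*,$$
where
$$U^*=\sum_{L\text{ odd}}\nu^*_{12}(L)+\sum_{L\text{ even}}\nu^*_{21}(L),\qquad V^*=\sum_L\Big(\lceil L/2\rceil\,\nu^*_{12}(L)+\lfloor L/2\rfloor\,\nu^*_{21}(L)\Big).$$
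Thus $V^*$ estimates the rate of messages from 1 to 2, and $U^*$ the rate of unanswered ones.

**Theorem 2** (Below the threshold). *Suppose that $\mu\to0$ and $\chi\to0$.*

(a) *There is a function $\hat X$ of the totals of individuals 1 and 2, not depending on $\theta$, such that $\mathbb E(\hat X-X_{12,0})^2=o(\operatorname{Var}X_{12,0})$.*

(b) *If also $\lambda N\to\infty$ and $\delta N/\log d\to\infty$, then*
$$\sqrt{\frac N{\lambda_{12}}}\,(\lambda^*_{12}-\lambda_{12})\xrightarrow{d}\mathcal N(0,1),\qquad\sqrt{\frac{N\mu_{12}}{m_{12}(1-m_{12})}}\,(m^*_{12}-m_{12})\xrightarrow{d}\mathcal N(0,1).$$

The variances in (b) are those of the sample means of the latent immigration counts and reply indicators.

*Proof.* (a) In this part take $w=\gamma^{-1/4}$. Put $\hat X=1$ if there are $-w/\delta<s\le0<t\le w/\delta$ with $a_{1,s}=b_{2,s}=1$ and $a_{1,t}=b_{2,t}=-1$. Otherwise put $\hat X=0$. Write $X=X_{12,0}=\sum_{s\le0<t}T_{(1,2,s,t)}$.

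By Lemma 1(b) and (c),
$$\mathbb P(\hat X=1,X=0)\le C(w/\delta)^2\gamma\nu=Cw^2\gamma\mu .$$
If $X=1$ and $\hat X=0$, then either the active thread extends beyond the search window, or another thread has a mark in row 1 or column 2 at one of its two endpoints. These events have probabilities at most $C\mu e^{-w}$ and $C\mu\eta$. Finally, $\mathbb E[X^2;X\ge2]\le C\mu^2$. All these terms are $o(\mu)$.

(b) We have $w\to\infty$ and $4M/N\to1$. We claim that, whenever $|\psi(L)|\le C(1+\delta L)$,
$$\sum_L\psi(L)\big(\nu^*_{ij}(L)-\tilde\nu_{ij}(L)\big)=o_{\mathbb P}\big(\sqrt{\lambda/N}\big).\tag{7}$$
By (5), the part with $L\le w/\delta$ has second moment at most $C\gamma w^3\lambda/N=o(\lambda/N)$. For $L>w/\delta$, differentiating (2) gives
$$|\nu^*_{ij}(L)-\nu_{ij}(L)|\le C\nu(1+\delta L)e^{-\delta L}\|\hat\theta-\theta\| .$$
Now $\sum_{L>w/\delta}\nu(1+\delta L)^2e^{-\delta L}=o(\lambda)$, and $\|\hat\theta-\theta\|=O_{\mathbb P}((\lambda N)^{-1/2})$ by Theorem 1. The same sum shows that $\sum_{L>w/\delta}\psi(L)(\tilde\nu_{ij}(L)-\nu_{ij}(L))$ has variance $o(\lambda/N)$. This proves (7).

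Define $\tilde\lambda_{12},\tilde U,\tilde V$ with $\tilde\nu$ in place of $\nu^*$. Then $4M\tilde\lambda_{12}$ is Poisson with mean $4M\lambda_{12}\to\infty$. Together with (7), this gives the first limit.

Next, $4M(\tilde U-(1-m_{12})\tilde V)$ is a compound Poisson sum whose rate has order $\lambda N$. A thread contributes the sum of $m_{12}-\xi$ over its messages from 1 to 2, where $\xi$ indicates a reply. By Wald's identities, the total has mean zero and variance $4M\mu_{12}m_{12}(1-m_{12})\asymp\lambda N$. A contribution is at most $C(1+\delta L)$ in absolute value, so its third absolute moment is bounded and the central limit theorem applies.

Finally, $\delta(V^*-\mu_{12})=O_{\mathbb P}(\sqrt{\lambda/N})$ by (7), so $V^*/\mu_{12}\to1$ in probability. The second limit follows from (7) and the identity $m_{12}-m^*_{12}=(U^*-(1-m_{12})V^*)/V^*$. ∎

## 5. Lower bounds

The estimators above use the totals of two individuals only. An observer of the whole network could try to discard false patterns by finding other explanations for their marks. We now bound what any such procedure can achieve.

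### 5.1. A variance inequality

Before conditioning, $\sum_v\psi_vT_v$ has variance $\sum_v\psi_v^2\nu_v$. For threads of length $O(1/\delta)$, the next lemma shows that the totals explain at most a fraction $O(\tau)$ of it.

**Lemma 3.** *Let $1\le\beta_0\le\beta$, and suppose that $1-m_{ij}\le\beta_0\delta$ whenever $\{i,j\}\ne\{1,2\}$. If $\sum_{v\in\mathcal V}\psi_v^2\nu_v<\infty$, then*
$$\operatorname{Var}\,\mathbb E\Big[\sum_{v\in\mathcal V}\psi_v(T_v-\nu_v)\,\Big|\,\mathcal O\Big]\le C\tau\sum_{v\in\mathcal V}\psi_v^2\,\nu_v\,e^{32\beta_0\delta L_v}.$$
*The same holds for the types $(2,1,s,t)$.*

*Proof.* The last assertion follows by symmetry. The bound is trivial if $\tau\ge1$, so assume $\chi\ge1$. By splitting $\psi$ according to sign and passing to $L^2$ limits, we may take $\psi$ nonnegative and finitely supported.

*Step 1: independent rounds of background traffic.* Fix disjoint sets $\mathcal R\ni1$ and $\mathcal C\ni2$ of $d'=\lfloor d/2\rfloor$ individuals each. For $v=(1,2,s,t)$ define the box of types
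$$\Gamma_v=\mathcal R\times\mathcal C\times\{s-\ell+1,\dots,s\}\times\{t,\dots,t+\ell-1\},\qquad\Gamma_v^\circ=\Gamma_v\setminus\mathcal V.\tag{8}$$
Types in $\Gamma_v^\circ$ have length at most $L_v+2\ell$. By (2), their means are at least $\varepsilon_v\nu$, where $\varepsilon_v=e^{-2\beta_0(\delta L_v+2)}$.

Call a thread *background* if it is not between 1 and 2. Give each background thread an independent color $k\ge1$, with probability $1/(k(k+1))$, and an independent uniform label. Put $\varepsilon_{v,k}=\varepsilon_v/(k(k+1))$. Using the labels, thin the threads of color $k$ in $\Gamma_v^\circ$ so that every type has mean exactly $\varepsilon_{v,k}\nu$. Let $W_{v,k}$ count the marks of this thinned family.

Let $k_v\ge0$ be the number of colors with $\varepsilon_{v,k}^8\ge C_0\tau$, where $C_0$ is the constant of Lemma 5 in the appendix. For $k\le k_v$, that lemma supplies functions $g_{v,k}$ and $r_{v,k}$ of $W_{v,k}$. Put $\bar r_{v,k}=r_{v,1}\cdots r_{v,k}$, with $\bar r_{v,0}=1$. This variable lies in $[0,1]$ and has mean $(3/4)^k$.

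*Step 2: a formula for the conditional mean.* Let $f$ be a bounded function of the totals, and let $f^+$ be its value after one thread of type $v$ is added. Since $T_v$ is Poisson, $\mathbb E[T_vf]=\nu_v\mathbb Ef^+$.

The $k$th thinned family is independent of all other threads, and it affects the totals only through $W_{v,k}$. Applying Lemma 5 conditionally on the other threads gives
$$\mathbb E[\bar r_{v,k-1}f^+]=\mathbb E[\bar r_{v,k-1}g_{v,k}f]+\mathbb E[\bar r_{v,k}f^+].$$
Sum this over $k\le k_v$, and use $\nu_v\mathbb E[\bar r_{v,k_v}f^+]=\mathbb E[\bar r_{v,k_v}T_vf]$. We obtain
$$\mathbb E[T_v\mid\mathcal O]=\sum_{k\ge0}\mathbb E[D_{v,k}\mid\mathcal O],$$
where $D_{v,0}=\bar r_{v,k_v}T_v$, $D_{v,k}=\nu_v\bar r_{v,k-1}g_{v,k}$ for $1\le k\le k_v$, and $D_{v,k}=0$ for $k>k_v$.

The standard deviation that we need to bound is thus at most $\sum_{k\ge0}\sigma_k$, where $\sigma_k^2=\operatorname{Var}\sum_v\psi_vD_{v,k}$. Write $v\sim v'$ if $|s-s'|<\ell$ and $|t-t'|<\ell$. If this fails, the two boxes are disjoint, and $D_{v,k}$ and $D_{v',k}$ are independent. Hence
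$$\sigma_k^2\le\sum_{v\sim v'}\psi_v\psi_{v'}\,\mathbb E[D_{v,k}D_{v',k}].\tag{9}$$

*Step 3: the terms $k\ge1$.* Let $q_{vv'}$ be the probability that all marks of $v$ and $v'$ are carried by background threads. Different colors are independent, so the bound on $g$ in Lemma 5 gives
$$\mathbb E[D_{v,k}D_{v',k}]\le C(3/4)^k\,\frac{\nu_v\nu_{v'}}{\varepsilon_{v,k}^8\,\varepsilon_{v',k}^8}\;\omega^{-4}q_{vv'}.$$

No background thread lies in both row 1 and column 2, so these two lines are independent. In each line, $v$ and $v'$ require two, three or four marks, according as they share both, one or neither of the coordinates $s,t$. By Lemma 1(b) and (4), the respective probabilities are at most $C\omega$, $C\eta\omega\le C\omega^{3/2}$ and $C\omega^2$. Therefore
$$\sum_{v':\,v'\sim v}\omega^{-4}q_{vv'}\le C(\omega^{-2}+\ell\omega^{-1}+\ell^2)\le C(\omega^{-2}+\delta^{-2})=C\tau/\nu .$$
Using $2xy\le x^2+y^2$ in (9), together with $\nu_v\le C\nu$, we get
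$$\sigma_k^2\le C(3/4)^kk^{32}\,\tau\sum_v\psi_v^2\nu_v\varepsilon_v^{-16}.$$

*Step 4: the term $k=0$.* Put $\varphi_v=(3/4)^{k_v}$. The variables $\bar r$ are independent of $(T_v)_{v\in\mathcal V}$, so Cauchy–Schwarz gives
$$\mathbb E[D_{v,0}D_{v',0}]\le\sqrt{\varphi_v\varphi_{v'}}\,\big(\nu_v\nu_{v'}+\nu_v\mathbf 1_{\{v=v'\}}\big).$$
Since $\ell^2\nu_v\le C$, (9) yields $\sigma_0^2\le C\sum_v\psi_v^2\nu_v\varphi_v$. Color $k_v+1$ violates the condition that defines $k_v$. Hence $\varphi_v\le C(k_v+2)^{-16}\le C\tau\varepsilon_v^{-8}$.

Summing the $\sigma_k$ and using $\varepsilon_v^{-16}\le Ce^{32\beta_0\delta L_v}$ completes the proof. ∎

### 5.2. The threshold and the minimax risk

Suppose that the parameters of the pair $\{1,2\}$ depend smoothly on a real number $x$. The totals in slots $1,\dots,N$ are a function of the threads that meet these slots. The score of those threads is
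$$\sum_v\psi_v(T_v-\nu_v),\qquad\psi_v=\partial_x\log\nu_v,\tag{10}$$
summed over the types between 1 and 2 that meet the slots. There are $2(N+L-1)$ such types of length $L$.

The score of the totals is the conditional expectation of (10) given those totals. Their Fisher information is therefore at most the variance of the conditional expectation of (10) given $\mathcal O$.

**Theorem 3** (Above the threshold). *Suppose that $\mu\to0$ and $\chi\to\infty$.*

(a) *Every $\mathcal O$-measurable $\hat X$, even one depending on $\theta$, satisfies $\mathbb E(\hat X-X_{12,0})^2\ge(1-o(1))\operatorname{Var}X_{12,0}$.*

(b) *Let $\delta N\ge1$. With all other parameters known, the Fisher information in $N$ slots of totals is $o(N/\lambda_{12})$ for $\lambda_{12}$, and $o\big(N\mu_{12}/(m_{12}(1-m_{12}))\big)$ for $m_{12}$.*

*Proof.* Let $N\ge1$ be arbitrary, and let $|\psi_v|\le C(1+\delta L_v)$ be supported on the types between 1 and 2 that meet $N$ given consecutive slots. Fix $w>0$. For the types with $\delta L_v\le w$, apply Lemma 3 with $\beta_0=\beta$. For the others, use the unconditional variance. By (3),
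$$\operatorname{Var}\,\mathbb E\Big[\sum_v\psi_v(T_v-\nu_v)\,\Big|\,\mathcal O\Big]\le C\lambda\,(N+\delta^{-1})\big(\tau e^{32\beta w}+e^{-w/2}\big).$$
Since $\tau\to0$ and $w$ is arbitrary, the left-hand side is $o(\lambda N+\mu)$.

For (a), take $N=1$ and $\psi_v=\mathbf 1_{\{s\le0<t\}}$ on $\mathcal V$. This gives $\operatorname{Var}\mathbb E[X_{12,0}\mid\mathcal O]=o(\mu)$, whereas $\operatorname{Var}X_{12,0}\asymp\mu$.

For (b), take (10) with $x=\lambda_{12}/\lambda$ or $x=m_{12}/\delta$. The required bound on $\psi_v$ follows from (2). The information about $x$ is thus $o(\lambda N)$, which is the claim. ∎

**Theorem 4** (Minimax risk). *Let $\beta\ge40$, $\lambda^2d^2\le\delta$ and $\delta N\ge100\log d$. Then*
$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat\theta-\theta\|^2\asymp\min\Big\{1,\frac{1+\chi}{\lambda N}\Big\},$$
*where the infimum is over all estimators based on the totals of all individuals in $N$ slots. The lower bound holds for each of the four parameters separately.*

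*Proof.* Theorem 1 gives the upper bound. For the lower bound, let $x\in[39,40]$ and set
$$\lambda_{12}=\lambda_{21}=x\lambda,\qquad1-m_{12}=1-m_{21}=x\delta .$$
For all other pairs take $\lambda_{ij}=\lambda$ and $m_{ij}=1-\delta$.

The types between 1 and 2 have $\nu_v=x^2\nu(1-x\delta)^{L_v-1}\le C\nu e^{-39\delta L_v}$, and $|\psi_v|\le C(1+\delta L_v)$ in (10). It follows that
$$\sum_v\psi_v^2\nu_ve^{32\delta L_v}\le C\nu\sum_L(N+L)(1+\delta L)^2e^{-7\delta L}\le C\lambda N .$$

The assumptions give $\omega=\eta^2+\eta\delta\le2\delta$. Hence $\mu\chi=\omega^2/\delta^2\le4$ and $\tau\le5/\chi$. Combine Lemma 3 for $\beta_0=1$ with the unconditional variance bound. The Fisher information of the totals then satisfies
$$\mathcal I(x)\le C\lambda N\min\{1,\tau\}\le\frac{C\lambda N}{1+\chi}.$$

Let $P_x$ be the law of the totals, and let $h=c\min\{1,\sqrt{(1+\chi)/(\lambda N)}\}$. For small enough $c$,
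$$\|P_{39}-P_{39+h}\|_{\mathrm{TV}}\le\big\|\sqrt{P_{39}}-\sqrt{P_{39+h}}\big\|_2\le\frac12\int_{39}^{39+h}\sqrt{\mathcal I(x)}\,dx\le\frac12 .$$
By the two-point method [12, Ch. 2], every estimator of $x$ has mean squared error at least $h^2/16$ at one of the two points. Each of the four terms of the loss is a squared error for $x$. ∎

## 6. Concluding Remarks

Under (1), and when pairs are mostly idle, reconstruction and complete-data efficiency share the threshold $\chi\asymp1$. Under the conditions of Theorem 4, the number of slots needed for a given small relative error is larger than with complete data by a factor of order $1+\chi$. Fourth moments of two individuals' totals attain this order.

Three questions remain open here.

- *Constant $\chi$.* Theorems 2 and 3 locate the threshold in order of magnitude only. The hypergraph models of [1, 14] suggest an abrupt transition at a constant value when individuals carry many threads at once.
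- *Heavier traffic.* Theorems 1–3 also cover $\lambda^2d^2>\delta$, subject to (1), but we do not determine the minimax rate there.
- *Narrow classes.* The condition $\beta\ge40$ compensates for the exponential factor in Lemma 3. We have not optimized it, and Theorems 1–3 do not need it.

## Appendix A. Two lemmas

Fix $v\in\mathcal V$ and the box $\Gamma_v$ of (8). Let $e_v$ be the vector of mark counts of one thread of type $v$. Let $\mathcal E_v$ be the set of mark-count vectors in which all four marks of $v$ are present. We use standard facts about entropy $H$ and mutual information $\operatorname{MI}$ from [4, Ch. 2].

**Lemma 4.** *Let the thread counts on $\Gamma_v$ be independent and Poisson with a common mean $u$, where $\zeta:=ud'\ell\le1$. Let $W$ count their marks, and let $P$ be its probability mass function. Then*
$$\Lambda:=\mathbb E\log\frac{P(W)}{P(W+e_v)}\le8-2\log\big(\zeta\max\{\zeta,1/\ell\}\big).$$

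*Proof.* Put $R=P(W-e_v)/P(W)$. Then $\mathbb ER=1$, $\mathbb E[R\log R]=\Lambda$ and $\mathbb E[T_v\mid W]=uR$.

Among laws with mean $uR$, the Poisson law has the least relative entropy with respect to Poisson$(u)$, namely $uR\log R-uR+u$. Applying this to the conditional law of $T_v$ given $W$ yields $\operatorname{MI}(T_v;W)\ge u\Lambda$.

Permutations of the four coordinate sets show that the same bound holds for every type in the box. The counts are independent, so
$$H(W)\ge\sum_{v'\in\Gamma_v}\operatorname{MI}(T_{v'};W)\ge d'^{\,2}\ell^2u\Lambda=d'\zeta\ell\,\Lambda .\tag{11}$$

The entropy of a Poisson variable $J$ with mean $x$ is $H_x=x-x\log x+\mathbb E\log J!$. Thus $H_x\ge x\log^+(1/x)$. Since $\log J!\le J(J-1)$, we also have $H_x\le x(2-\log x)$ for $x\le1$.

In any one line, the start marks form $\ell$ independent Poisson$(\zeta)$ counts, and so do the end marks. Each of these two vectors determines the number of threads in the line, which is Poisson$(\zeta\ell)$. The marks of one line therefore have entropy at most
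$$2\ell H_\zeta-H_{\zeta\ell}\le\zeta\ell\,\Big(4-\log\big(\zeta\max\{\zeta,1/\ell\}\big)\Big).$$
Sum over the $2d'$ lines and compare with (11). ∎

The second lemma says that, with probability $1/4$, background traffic can imitate an added thread of type $v$.

**Lemma 5.** *There is a constant $C_0$ with the following property. Let $\chi\ge1$, $0<\varepsilon\le1$ and $\varepsilon^8\ge C_0\tau$. Let $W^\circ$ count the marks of independent Poisson$(\varepsilon\nu)$ numbers of threads on $\Gamma_v^\circ$. Then there are functions $g$ and $r$ with*
$$0\le g\le C\varepsilon^{-8}\omega^{-2}\,\mathbf 1_{\mathcal E_v},\qquad0\le r\le1,\qquad\mathbb E\,r(W^\circ)=\tfrac34,$$
*such that, for all bounded $f$,*
$$\mathbb Ef(W^\circ+e_v)=\mathbb E[g(W^\circ)f(W^\circ)]+\mathbb E[r(W^\circ)f(W^\circ+e_v)].$$

*Proof.* Add independent Poisson$(\varepsilon\nu)$ counts on $\Gamma_v\cap\mathcal V$. This gives the setting of Lemma 4, with $\varepsilon\eta/6\le\zeta\le\eta$ and $1/\ell\ge\delta$. Hence $\rho=P(W)/P(W+e_v)$ satisfies
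$$\mathbb E\log(\omega^2\rho)\le\log(C\varepsilon^{-4}).$$

Weights in the box obey (4) without the exponential factors, and the proofs of Lemma 1(b) and (c) do not use those factors. Since $\chi\ge1$, we have $\lambda\le\omega$ and $\nu+\gamma\nu\le C\omega^2$. So the two marks of $v$ in one slot are both present with probability at most $C\omega$, and all four are present with probability at most $C\omega^2$. In particular,
$$\mathbb E[1/\rho]\le\mathbb P(W\in\mathcal E_v)\le C\omega^2 .$$

From $\log^+x\le\log x+1/x$ we obtain $\mathbb E\log^+(\omega^2\rho)\le\log(C\varepsilon^{-4})$. By Markov's inequality, $\mathbb P(\rho\le K)\ge1/2$ for some $K=C\varepsilon^{-8}\omega^{-2}$. Consequently,
$$\sum_y\min\big\{P(y-e_v),\ K\mathbf 1_{\mathcal E_v}(y)P(y)\big\}\ge\tfrac12 .\tag{12}$$

We now remove the added threads. Let $B$ be the event that there is at least one, so that $\mathbb P(B)\le\nu\ell^2\le\mu$. An added thread shares both, one or neither of its endpoints with $v$. Summing over these cases with the Mecke formula gives
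$$\mathbb P(B,\,W\in\mathcal E_v)\le C(\nu+\lambda\omega+\mu\omega^2)\le C\tau\omega^2,$$
where we used $\nu=\omega^2/\chi$ and $\lambda\omega=(\nu\cdot\mu\omega^2)^{1/2}$.

The mass function $P^\circ$ of $W^\circ$ satisfies $P(y)\le P^\circ(y)+\mathbb P(B,W=y)$. Replacing $P$ by $P^\circ$ therefore lowers the sum in (12) by at most $\mu+CK\tau\omega^2\le C\tau\varepsilon^{-8}$. This is at most $1/4$ if $C_0$ is large enough.

Thus there is a measure $\pi$ of mass exactly $1/4$ with
$$\pi(y)\le P^\circ(y-e_v),\qquad\pi(y)\le K\mathbf 1_{\mathcal E_v}(y)P^\circ(y).$$
On the support of $P^\circ$, set $g(y)=\pi(y)/P^\circ(y)$ and $r(y)=1-\pi(y+e_v)/P^\circ(y)$. These functions have the stated bounds, and $\mathbb E\,r(W^\circ)=3/4$. Both $\mathbb E[g(W^\circ)f(W^\circ)]$ and $\mathbb E[(1-r(W^\circ))f(W^\circ+e_v)]$ equal $\sum_y\pi(y)f(y)$, which proves the identity. ∎
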